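# The Summands of Unitarily Invariant Matrix Functions

Claude

*Autonomous unpublished manuscript*

When is a unitarily invariant matrix norm a sum of norms which are not unitarily invariant? For complex matrices with at least two rows and two columns, we show that this happens exactly when the underlying symmetric gauge function is *curved* somewhere: on some ball it stays convex after a small multiple of the Euclidean norm is subtracted. The reason is a local dichotomy. Either a finite convex matrix function is affine on a given unitary orbit, or its unitary average, as a function of the singular values, is curved there. We deduce that a unitarily invariant norm is extreme among all norms if and only if its gauge function is extreme among symmetric gauge functions. These results assume neither smoothness nor polyhedrality.

*Keywords*: unitarily invariant norm, symmetric gauge function, Minkowski summand, extreme ray, curvature, Cartan decomposition.

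*2020 Mathematics Subject Classification:* Primary: 15A60, 52A41. Secondary: 52A20, 17B20.

## 1. Introduction

Fix integers $m$ and $n$ with $q=\min\{m,n\}\ge 2$, and regard $\mathbb{C}^{m\times n}$ as a Euclidean space under $\langle X,Y\rangle=\mathrm{Re}(\mathrm{trace}\,XY^*)$. A function on this space is *unitarily invariant* if multiplying its argument on either side by a unitary matrix has no effect. These functions are the compositions $f\circ\sigma$, where $\sigma(X)\in\mathbb{R}^q$ lists the singular values of $X$ in nonincreasing order and $f$ is *absolutely symmetric* (invariant under the group $\Lambda_q$ of signed permutations). Von Neumann [14] showed that $f\circ\sigma$ is a norm precisely when $f$ is one, in which case $f$ is called a *symmetric gauge function*. Lewis [11, Cor 2.6] proved more generally that

$$f\circ\sigma \text{ is convex}\iff f\text{ is convex}.\tag{1.1}$$

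(All our functions are finite-valued.)

Much of the geometry of $f$ is known to pass to $f\circ\sigma$. Examples include smoothness, strict convexity, and extreme and exposed points [1], [11], and also facial structure and Minkowski addition (see [3] for polar representations and [12] for symmetric matrices). All of these results compare one invariant object with another.

Our question is prompted by the discussion after [11, Example 3.3], where invariant functions are assembled from invariant building blocks. *Must* the blocks be invariant? In other words, if

$$f\circ\sigma=G+H\quad\text{with $G$ and $H$ convex},\tag{1.2}$$

how much symmetry do $G$ and $H$ inherit? The obvious examples are discouraging. The Frobenius norm absorbs any small smooth homogeneous perturbation, so it splits in many ways. For vectors not even curvature is needed: the $\ell_1$ norm is a sum of weighted $\ell_1$ norms, and permutahedra have large cones of asymmetric summands [2].

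We shall see that for matrix norms, curvature is the only cause of asymmetric splitting. Write $|\cdot|$ for the norm of any Euclidean space. We call a convex function $f$ *curved* at a point $\gamma\ne0$ if

$$f-\epsilon|\cdot|\ \text{ is convex near $\gamma$, for some $\epsilon>0$},\tag{1.3}$$

and *flat* at $\gamma$ otherwise. For a norm of class $C^2$ near $\gamma$, being curved means that the level surface through $\gamma$ has positive Gauss curvature there. Flatness does not require the level surface to contain any line segment.

Our main result (Theorem 3.2) says that if the unitary average of a convex function $G$ is $f\circ\sigma$, and $f$ is flat at $\gamma$, then $G$ agrees with an affine function on the orbit of $\mathrm{Diag}\,\gamma$. The statement concerns a single orbit, and allows repeated or zero singular values. It has the following consequences.

- For any symmetric gauge function $f$, the orbits on which all norms $G$ and $H$ satisfying (1.2) must be constant are exactly those where $f$ is flat (Corollary 3.4).
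- For convex $f$ differentiable at the origin, (1.2) has a solution in even functions that are not invariant exactly when $f$ is strongly convex on some ball (Theorem 3.6).
- For any symmetric gauge function $f$, the norm $f\circ\sigma$ is extreme among all norms exactly when $f$ is extreme among symmetric gauge functions (Theorem 4.2).

The last statement is an analogue, for the cone of norms, of the description of the extreme points of a unit ball in [1] and [11, Thm 3.4]. Indecomposability has been studied extensively for polytopes [13], [8] and for convex functions [9], but we have not found the symmetry question (1.2) in the literature.

The proof rests on an algebraic rigidity theorem, given in Section 2, which has several precursors. For $\mathfrak{sl}(3,\mathbb{R})$ it contains the fact about spherical harmonics that Gleason [7] used to classify continuous frame functions, and we follow him in treating one irreducible representation at a time. Its hypothesis is closely related to the equation for conservation laws of the hydrodynamic systems on isoparametric submanifolds studied in [6] and [15]. Its proof passes through derivations preserving root spaces, for which compare [4].

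Real matrices behave in the same way when $m\ne n$, but not when $m=n$. We explain this at the end.

## 2. Commuting pairs and equivariant maps

Let $K$ be the group of pairs $k=(V,U)$ of unitary matrices, of orders $m$ and $n$, with $\det V\det U=1$. It is compact and connected, and acts by $kX=VXU^*$. Multiplying $V$ and $U$ by a common unimodular scalar does not change this map, so the orbits are the level sets of $\sigma$. We identify $\gamma\in\mathbb{R}^q$ with the $m\times n$ matrix $\mathrm{Diag}\,\gamma$.

We also identify $\mathbb{C}^{m\times n}$ with the space $\mathfrak{p}$ of block matrices $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. The Lie algebra $\mathfrak{k}$ of $K$ then consists of block-diagonal matrices acting by commutators, and $\mathfrak{k}\oplus\mathfrak{p}$ is a Cartan decomposition of the simple Lie algebra $\mathfrak{su}(m,n)$. Any two elements of $\mathbb{R}^q$ commute in this algebra.

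For the rest of this section, $\mathfrak{g}=\mathfrak{k}\oplus\mathfrak{p}$ may be a Cartan decomposition of any real simple Lie algebra, with Cartan involution $\theta$ and Killing form $\kappa$ (see [10] for the standard theory). Let $\Pi$ be a two-dimensional abelian subspace of $\mathfrak{p}$. Diagonalizing its adjoint action gives

$$\mathfrak{g}=\bigoplus_{\alpha\in\Pi^*}\mathfrak{g}_\alpha,\qquad[\mathfrak{g}_\alpha,\mathfrak{g}_\beta]\subset\mathfrak{g}_{\alpha+\beta},\qquad\theta\mathfrak{g}_\alpha=\mathfrak{g}_{-\alpha}.$$

The form $\kappa$ pairs $\mathfrak{g}_\alpha$ nondegenerately with $\mathfrak{g}_{-\alpha}$, and trivially with the other weight spaces.

Put $E^\pm=E\pm\theta E$, and let $\mathfrak{k}_\alpha$ and $\mathfrak{p}_\alpha$ be the images of $\mathfrak{g}_\alpha$ under $E\mapsto E^+$ and $E\mapsto E^-$. These spaces depend only on $\pm\alpha$, and

$$[z,E^\pm]=\alpha(z)E^\mp\quad(z\in\Pi,\ E\in\mathfrak{g}_\alpha),\qquad[\mathfrak{k}_\alpha,\mathfrak{p}_\nu]\subset\mathfrak{p}_{\nu+\alpha}+\mathfrak{p}_{\nu-\alpha}.\tag{2.1}$$

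We write $\mathfrak{g}_*$ and $\mathfrak{p}_*$ for the sums of the $\mathfrak{g}_\alpha$ and of the $\mathfrak{p}_\alpha$ over $\alpha\neq0$.

**Lemma 2.1.** *For any line $\ell$ through the origin of $\Pi^*$, the space $\mathfrak{r}=\bigoplus_{\alpha\notin\ell}\mathfrak{g}_\alpha$ satisfies $\mathfrak{g}=\mathfrak{r}+[\mathfrak{r},\mathfrak{r}]$.*

**Proof.** The complementary space $\mathfrak{c}=\bigoplus_{\alpha\in\ell}\mathfrak{g}_\alpha$ is the centralizer of a nonzero element of $\Pi$, so $\mathfrak{r}\ne0$. Since $[\mathfrak{c},\mathfrak{r}]\subset\mathfrak{r}$, the space $\mathfrak{r}+[\mathfrak{r},\mathfrak{r}]$ is normalized by $\mathfrak{c}$ and contains $[\mathfrak{r},\mathfrak{g}]$. It is therefore a nonzero ideal. □

**Theorem 2.2. (Equivariant Extension)** *Let $\mathcal{V}$ be a finite-dimensional real $\mathfrak{k}$-module, and suppose that the linear maps $a:\Pi\to\mathcal{V}$ and $L:\mathfrak{p}\to\mathcal{V}$ satisfy*

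$$Z\cdot a(z)=L[Z,z]\quad\text{for all }Z\in\mathfrak{k},\ z\in\Pi.\tag{2.2}$$

*Then there is a $\mathfrak{k}$-equivariant linear map $T:\mathfrak{p}\to\mathcal{V}$ such that $\mathfrak{k}$ annihilates $a(z)-Tz$ for every $z$ in $\Pi$.*

**Proof.** We measure the failure of $L$ to be equivariant by

$$\delta(Z,P)=Z\cdot LP-L[Z,P]\qquad(Z\in\mathfrak{k},\ P\in\mathfrak{p}).$$

For any linear map $L$ and any $Z,W\in\mathfrak{k}$, expanding the definition gives

$$\delta([Z,W],P)=Z\cdot\delta(W,P)-W\cdot\delta(Z,P)+\delta(Z,[W,P])-\delta(W,[Z,P]).\tag{2.3}$$

Moreover, for $z$ in $\Pi$,

$$\delta(Z,[W,z])=\delta(W,[Z,z]),\tag{2.4}$$

because by (2.2) the difference between the two sides is $[Z,W]\cdot a(z)-L[[Z,W],z]=0$.

*Step 1.* We claim that

$$\delta(\mathfrak{k}_\alpha,\mathfrak{p}_\nu)=0\quad\text{whenever }\nu\ne0,\pm\alpha.\tag{2.5}$$

Suppose first that $\nu\notin\mathbb{R}\alpha$, and choose $z$ with $\alpha(z)=0\ne\nu(z)$. Then $[\mathfrak{k}_\alpha,z]=0$ and $[\mathfrak{k}_\nu,z]=\mathfrak{p}_\nu$, so (2.4) gives the claim.

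In the remaining case $\alpha\neq0$ and $\nu=t\alpha$ with $t\ne0,\pm1$. By Lemma 2.1, $\mathfrak{g}_\alpha$ is spanned by brackets $[E_1,E_2]$ of vectors whose weights $\alpha_1$ and $\alpha_2$ are linearly independent, with sum $\alpha$. Apply (2.3) with $Z=E_1^+$, $W=E_2^+$ and $P\in\mathfrak{p}_\nu$. None of $\nu,\ \nu\pm\alpha_2$ lies in $\mathbb{R}\alpha_1$, and none of $\nu,\ \nu\pm\alpha_1$ lies in $\mathbb{R}\alpha_2$. Hence the right side vanishes, by the first case. Now

$$[E_1^+,E_2^+]=[E_1,E_2]^++[E_1,\theta E_2]^+,$$

and $\delta([E_1,\theta E_2]^+,P)=0$ because $\nu\notin\mathbb{R}(\alpha_1-\alpha_2)$. Thus $\delta([E_1,E_2]^+,P)=0$, proving (2.5).

*Step 2.* Let $d$ be one real coordinate of $\delta$, with respect to a basis of $\mathcal{V}$. Define a linear map $D$ on $\mathfrak{g}$, preserving each weight space and zero on $\mathfrak{g}_0$, by

$$\kappa(DE_1,E_2)=\tfrac12\,d(E_1^+,E_2^-)\qquad(E_1\in\mathfrak{g}_\alpha,\ E_2\in\mathfrak{g}_{-\alpha},\ \alpha\ne0).$$

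Equations (2.1) and (2.4) give $d(E_1^+,E_2^-)=-d(E_2^+,E_1^-)$, so $D$ is skew with respect to $\kappa$. Replacing each $E_i$ by $\theta E_i$ shows that $D\theta=-\theta D$. Consequently $\kappa(D(E_1^+),E_2^-)=2\kappa(DE_1,E_2)$, and together with (2.5) this yields

$$d(Z,P)=\kappa(DZ,P)\qquad(Z\in\mathfrak{k},\ P\in\mathfrak{p}_*).\tag{2.6}$$

Consider the alternating form

$$\begin{aligned}\Omega(E_1,E_2,E_3)&=\kappa(DE_1,[E_2,E_3])+\kappa(DE_2,[E_3,E_1])+\kappa(DE_3,[E_1,E_2])\\&=\kappa\big([DE_1,E_2]+[E_1,DE_2]-D[E_1,E_2],\,E_3\big).\end{aligned}$$

Suppose that the $E_i$ have nonzero weights $\alpha_i$ with sum zero. No two of these weights are opposite, and they are not all equal. After relabelling we may therefore assume that $\alpha_3\ne\pm\alpha_1,\pm\alpha_2$.

Apply (2.3) to $(Z,W,P)=(E_1^+,E_2^+,E_3^-)$. The first two terms on the right vanish by (2.5). Formula (2.6) applies to the three remaining terms, and gives $\Omega(E_1^+,E_2^+,E_3^-)=0$. Of the eight terms in the expansion of this expression, only two have total weight zero, so

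$$0=\Omega(E_1,E_2,E_3)-\Omega(\theta E_1,\theta E_2,\theta E_3)=2\Omega(E_1,E_2,E_3).$$

We have proved that

$$D[E_1,E_2]=[DE_1,E_2]+[E_1,DE_2]\quad\text{if }E_i\in\mathfrak{g}_{\alpha_i}\text{ and }\alpha_1,\ \alpha_2,\ \alpha_1+\alpha_2\ne0.\tag{2.7}$$

*Step 3.* We next turn $D$ into a derivation. The weight-preserving linear maps of $\mathfrak{g}_*$ that satisfy (2.7) form a Lie algebra, which contains the restrictions of the maps in $\mathrm{ad}\,\mathfrak{g}_0$. By Lemma 2.1, such a map is zero if it vanishes on all the weight spaces off some line.

For $E_1\in\mathfrak{g}_\alpha$ and $E_2\in\mathfrak{g}_{-\alpha}$ with $\alpha\ne0$, the Jacobi identity and (2.7) show that

$$\big[D,\mathrm{ad}[E_1,E_2]\big]=\mathrm{ad}\big([DE_1,E_2]+[E_1,DE_2]\big)\tag{2.8}$$

holds on each $\mathfrak{g}_\nu$ with $\nu\notin\mathbb{R}\alpha$. It therefore holds on $\mathfrak{g}_*$. Lemma 2.1 also shows that these brackets $[E_1,E_2]$ span $\mathfrak{g}_0$, and that $\mathfrak{g}_*$ generates $\mathfrak{g}$, so that $\mathfrak{g}_0$ acts faithfully on $\mathfrak{g}_*$. Hence we can redefine $D:\mathfrak{g}_0\to\mathfrak{g}_0$ by requiring, for $E\in\mathfrak{g}_0$, that $\mathrm{ad}(DE)=[D,\mathrm{ad}\,E]$ on $\mathfrak{g}_*$. This change does not affect (2.6).

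By (2.7), (2.8) and the new definition, every $E$ in $\mathfrak{g}_*$ satisfies $[D,\mathrm{ad}\,E]=\mathrm{ad}(DE)$ on all of $\mathfrak{g}$. The elements with this property form a subalgebra, so $D$ is a derivation.

Derivations of a simple Lie algebra are inner, so $D=\mathrm{ad}\,E_0$ for some $E_0$. Since $[E_0,\Pi]\subset\mathfrak{g}_0\cap\mathfrak{g}_*=0$, the element $E_0$ lies in $\mathfrak{g}_0$. Thus (2.6) reads $d(Z,P)=\kappa(E_0,[Z,P])$, where the functional $\kappa(E_0,\cdot)$ vanishes on $\mathfrak{p}_*$. Treating each coordinate of $\delta$ in this way, we obtain a linear map $N:\mathfrak{p}\to\mathcal{V}$, zero on $\mathfrak{p}_*$, with

$$\delta(Z,P)=N[Z,P]\qquad(Z\in\mathfrak{k},\ P\in\mathfrak{p}_*).$$

*Step 4.* Put $T=L+N$. Its defect $\delta_T(Z,P)=Z\cdot TP-T[Z,P]$ vanishes on $\mathfrak{k}\times\mathfrak{p}_*$, so (2.3) gives

$$\delta_T(Z,[W,P])=\delta_T(W,[Z,P])\qquad(Z,W\in\mathfrak{k},\ P\in\mathfrak{p}_*).$$

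Fix $Z\in\mathfrak{k}_\alpha$, allowing $\alpha=0$, and form $\mathfrak{r}$ from a line containing $\alpha$. For $P$ in $\mathfrak{r}\cap\mathfrak{p}$ we have $[Z,P]\in\mathfrak{p}_*$, so the right side is zero. Hence $\delta_T(Z,\cdot)$ vanishes on $\mathfrak{r}\cap\mathfrak{p}$ and on $[\mathfrak{k},\mathfrak{r}\cap\mathfrak{p}]$. Since $\theta\mathfrak{r}=\mathfrak{r}$, these two spaces span $\mathfrak{p}$, by Lemma 2.1. Thus $T$ is equivariant.

Finally, $[Z,z]$ lies in $\mathfrak{p}_*$ for $z\in\Pi$, so $Z\cdot a(z)=L[Z,z]=T[Z,z]=Z\cdot Tz$. □

## 3. Averages and curvature

A *summand* of a convex function $F$ is a convex function $G$ for which $F-G$ is convex. The *average* of a convex function $G$ on $\mathbb{C}^{m\times n}$ is the unitarily invariant convex function

$$\bar G(X)=\int_K G(kX)\,dk,$$

where $dk$ is the Haar probability measure. If $G$ is a summand of $f\circ\sigma$ then $\bar G=g\circ\sigma$ for an absolutely symmetric summand $g$ of $f$. In that case $g$ is flat wherever $f$ is flat, so results about averages apply to summands.

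We use Alexandrov's theorem in the following form [5, §§6.3–6.4]. A convex function $f$ has a second-order Taylor expansion at almost every point, and the resulting Hessian $f''$ is the density of the absolutely continuous part of its distributional Hessian. The singular part is positive semidefinite. Hence if $h$ is smooth and $f''\ge h''$ almost everywhere on a ball, then $f-h$ is convex on that ball. Note also that the Hessian of $|\cdot|$ at $\gamma\ne0$ is the form $v\mapsto\mathrm{dist}(v,\mathbb{R}\gamma)^2/|\gamma|$.

Given a nontrivial irreducible orthogonal representation $\rho$ of $K$ on a Euclidean space $\mathcal{V}$, and a unit vector $u\in\mathcal{V}$, define

$$\Phi_u(X)=\int_K G(k^{-1}X)\,\rho(k)u\,dk.$$

This map is equivariant: $\Phi_u(kX)=\rho(k)\Phi_u(X)$. Because $K$ is connected, no nonzero vector of $\mathcal{V}$ is annihilated by $\mathfrak{k}$. By the Peter–Weyl theorem, on each orbit the function $G-\bar G$ is the sum in $L^2$ of multiples (depending only on $\rho$) of the functions

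$$G_\rho(X)=\int_K G(k^{-1}X)\,\mathrm{trace}\,\rho(k)\,dk=\sum_u\langle\Phi_u(X),u\rangle,\tag{3.1}$$

where $u$ runs through an orthonormal basis.

**Lemma 3.1.** *Suppose that $G$ is convex with average $f\circ\sigma$. Then $\Phi=\Phi_u$ is locally a difference of convex functions in each coordinate. There is a set $S$ of full measure in $\mathbb{R}^q$ at whose points both $f\circ\sigma$ and $\Phi$ have second-order expansions, as functions on $\mathbb{C}^{m\times n}$. For $\xi\in S$, $v\in\mathbb{R}^q$ and $Z\in\mathfrak{k}$, the derivative $L=\Phi'(\xi)$ satisfies*

$$Z\cdot\Phi(\xi)=L[Z,\xi],\tag{3.2}$$

$$\big|Z\cdot Lv-L[Z,v]\big|^2\le C\,f''(\xi)(v,v),\tag{3.3}$$

*where, for fixed $Z$, the constant $C$ is uniform for $\xi$ in bounded sets.*

**Proof.** Write $F=f\circ\sigma$. For any unit vector $e\in\mathcal{V}$, the functions

$$F(X)\pm\langle e,\Phi(X)\rangle=\int_K G(k^{-1}X)\big(1\pm\langle e,\rho(k)u\rangle\big)\,dk$$

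are convex. This proves the first assertion, and shows that $F$ and $\Phi$ have second-order expansions at almost every matrix $X$. At such a matrix we have $-F''\le\langle e,\Phi''\rangle\le F''$ for all unit vectors $e$, whence

$$|\Phi''(Y_1,Y_2)|^2\le F''(Y_1,Y_1)\,F''(Y_2,Y_2).\tag{3.4}$$

The set of these matrices is $K$-invariant. The image of Lebesgue measure under $\sigma$ has a positive density on the cone $\gamma_1>\dots>\gamma_q>0$, so the intersection $S$ of this set with $\mathbb{R}^q$ has full measure in $\mathbb{R}^q$.

Now let $k_s=\exp(sZ)$, and expand the identity $\Phi(k_s(\xi+sv))=\rho(k_s)\Phi(\xi+sv)$ in $s$. The first-order terms give (3.2). The second-order terms, after we subtract the case $v=0$, give

$$Z\cdot Lv-L[Z,v]=\Phi''(v,[Z,\xi]).$$

In the same way, the identity $F(k_s\xi)=F(\xi)$ gives

$$F''([Z,\xi],[Z,\xi])=-\langle\nabla F(\xi),[Z,[Z,\xi]]\rangle,$$

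which is bounded for bounded $\xi$. Inequality (3.3) now follows from (3.4). □

**Theorem 3.2. (Curvature Dichotomy)** *Suppose that $G:\mathbb{C}^{m\times n}\to\mathbb{R}$ is convex with average $f\circ\sigma$, and let $0\ne\gamma\in\mathbb{R}^q$. If $f$ is not curved at $\gamma$, then there is a matrix $A$ with*

$$G(X)=f(\gamma)+\langle A,X\rangle\quad\text{for all $X$ in the orbit }K\gamma.$$

**Proof.** Fix $\rho$ and $u$, and take $\Phi$ and $S$ as in Lemma 3.1. Since $f$ is flat at $\gamma$, the remarks following Alexandrov's theorem provide points $\xi_j\to\gamma$ in $S$ and vectors $v_j\in\mathbb{R}^q$ with

$$f''(\xi_j)(v_j,v_j)<j^{-1}\,\mathrm{dist}(v_j,\mathbb{R}\xi_j)^2.$$

After scaling, we can write $v_j=w_j+t_j\xi_j$, where $w_j$ is a unit vector orthogonal to $\xi_j$. (The numbers $t_j$ may be unbounded.) Put

$$L_j=\Phi'(\xi_j),\qquad b_j=L_jv_j-t_j\Phi(\xi_j).$$

For every $Z$ in $\mathfrak{k}$, (3.2) and (3.3) give

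$$Z\cdot b_j-L_j[Z,w_j]=Z\cdot L_jv_j-L_j[Z,v_j]\to0.$$

The maps $L_j$ are bounded because $\Phi$ is locally Lipschitz, so each sequence $Z\cdot b_j$ is bounded. Since $\mathfrak{k}$ annihilates no nonzero vector, $b_j$ is bounded too. Along a subsequence we therefore have $(L_j,w_j,b_j)\to(L,w,b)$, with

$$Z\cdot\Phi(\gamma)=L[Z,\gamma],\qquad Z\cdot b=L[Z,w]\qquad(Z\in\mathfrak{k}).$$

The vectors $\gamma$ and $w$ span a two-dimensional abelian subspace of $\mathfrak{p}$. Equivariant Extension (Theorem 2.2) gives a linear map $T$, equivariant under $\mathfrak{k}$ and hence under $K$, with $\Phi(\gamma)=T\gamma$. Thus $\Phi=T$ throughout $K\gamma$.

It follows that each function (3.1) agrees on $K\gamma$ with a linear function. The restrictions of linear functions form a finite-dimensional subspace of $L^2(K\gamma)$, so the continuous function $G-\bar G$ belongs to that subspace. □

For norms the dichotomy is sharp on every orbit. To see this we need a routine perturbation argument.

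**Lemma 3.3.** *Let $g$ be a norm on a Euclidean space of dimension at least two. Suppose that $\psi$ is positively homogeneous and smooth away from the origin, and that $g$ is curved at each nonzero point of the support of $\psi$. Then $g+t\psi$ is convex for all small $|t|$.*

**Proof.** The Hessian of $\psi$ at $x$ annihilates $x$ and is homogeneous of degree $-1$. Hence, for some $C>0$, both functions $C|\cdot|\pm\psi$ are locally convex away from the origin. By compactness and homogeneity, a single $\epsilon$ serves for $g$ in (1.3) at all nonzero points of the support of $\psi$. For $|t|\le\epsilon/C$, the function $g+t\psi$ is therefore locally convex away from the origin. It is thus convex on every line missing the origin, and by continuity on every line. □

**Corollary 3.4. (Characterization of Forced Symmetry)** *For a symmetric gauge function $f$ and a nonzero matrix $X$, the following are equivalent:*

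(a) *$f$ is flat at $\sigma(X)$;*

(b) *every norm with average $f\circ\sigma$ is constant on the orbit of $X$;*

(c) *whenever $f\circ\sigma$ is the sum of two norms, both are constant on the orbit of $X$.*

*In particular, $f\circ\sigma$ is the sum of two norms which are not unitarily invariant if and only if $f$ is curved at some point.*

**Proof.** If (a) holds then the norms in (b) and (c) are affine on the orbit, by the Curvature Dichotomy. Since norms are even and the orbit is symmetric about the origin, they are constant on it.

Suppose instead that $f$ is curved at $\sigma(X)$. The points where $f$ is curved form an open $\Lambda_q$-invariant cone. Choose an absolutely symmetric, positively homogeneous function $\chi$, smooth away from the origin and equal to $|\cdot|$ near $\sigma(X)$, whose support lies in this cone together with the origin. By Lemma 3.3 and (1.1), $(f-t\chi)\circ\sigma$ is convex for some $t>0$. Hence $F=f\circ\sigma$ is curved at $X$, and so throughout an open invariant cone containing $X$.

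Choose $k\in K$ with $kX\notin\mathbb{C}X$. There is a function $\psi_0$, smooth away from the origin and supported in the latter cone together with the origin, such that

$$\psi_0(cY)=|c|\psi_0(Y)\quad(c\in\mathbb{C}),\qquad\psi_0(X)=1,\qquad\psi_0(kX)=0.$$

The function $\psi(Y)=\psi_0(Y)-\psi_0(kY)$ has average zero and $\psi(X)=1$, so it is not constant on the orbit. By Lemma 3.3, the functions $F\pm t\psi$ are norms for small $t>0$. Each has average $F$, and their sum is $2F$. Thus both (b) and (c) fail. □

**Example 3.5.** The Schatten $p$ norms, for $2<p<\infty$.

The function $f=\|\cdot\|_p$ is $C^2$ away from the origin, and when $f(\gamma)=1$ we have

$$\frac{f''(\gamma)(v,v)}{p-1}=\sum_i|\gamma_i|^{p-2}v_i^2-\Big(\sum_i|\gamma_i|^{p-2}\gamma_iv_i\Big)^2.$$

By the Cauchy–Schwarz inequality, $f$ is flat exactly at the nonzero vectors with a zero component. So however we write the Schatten $p$ norm as a sum of two norms, both are unitarily invariant on the matrices of rank less than $q$. On any prescribed orbit of rank $q$ this can fail.

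Without homogeneity, ordinary strong convexity takes the place of curvature. Recall that $f$ is *strongly convex* on a ball if $f-\epsilon|\cdot|^2$ is convex there for some $\epsilon>0$.

**Theorem 3.6. (Even Summands)** *Suppose that $f$ is convex and absolutely symmetric.*

(a) *If $f$ is strongly convex on no open ball, then $G-\bar G$ is positively homogeneous for every even summand $G$ of $f\circ\sigma$.*

(b) *If $f$ is differentiable at $0$, then $f\circ\sigma$ has an even summand which is not unitarily invariant if and only if $f$ is strongly convex on some open ball.*

**Proof.** (a) Write $\bar G=g\circ\sigma$, so that $g$ is also strongly convex on no open ball. Take $\Phi$ and $S$ as in Lemma 3.1, and fix $0\ne\gamma\in S$. There are points $\xi_j\to\gamma$ in $S$ and unit vectors $v_j\to v$ with $g''(\xi_j)(v_j,v_j)\to0$. The gradient of a convex function is continuous on the set where it exists, so $\Phi'(\xi_j)\to L=\Phi'(\gamma)$. By (3.3),

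$$Z\cdot Lv=L[Z,v]\qquad(Z\in\mathfrak{k}).$$

If $v\in\mathbb{R}\gamma$, comparison with (3.2) gives $L\gamma=\Phi(\gamma)$. Otherwise Theorem 2.2 shows that $\Phi$ agrees with a linear map on $K\gamma$, and since $\Phi$ is even we have $\Phi(\gamma)=0$.

A locally Lipschitz map on $\mathbb{R}^q$ has derivative zero at almost every point of its zero set. Hence Euler's identity $\Phi'(\gamma)\gamma=\Phi(\gamma)$ holds for almost all $\gamma\in\mathbb{R}^q$. It follows that $\Phi$ is positively homogeneous on $\mathbb{R}^q$, and by equivariance everywhere. The same is then true of each function (3.1), and so of $G-\bar G$.

(b) Put $F=f\circ\sigma$. Since even convex functions are minimized at the origin, any even summand $G$ satisfies

$$0\le G(X)-G(0)\le F(X)-F(0)=o(|X|).$$

The same bounds hold for $\bar G$. Thus if $G-\bar G$ is positively homogeneous it is zero, and (a) gives one implication.

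Conversely, suppose that $f$ is strongly convex near some $\gamma\ne0$. Choose a smooth absolutely symmetric function $\chi$, supported close to $\Lambda_q\gamma$ and equal to $|\cdot|^2$ near $\gamma$. Then $f-t\chi$ is convex for small $t>0$, so by (1.1) the function $F$ is strongly convex near $\pm\gamma$. If $\psi$ is a smooth even bump function concentrated near these two matrices, then $F/2+s\psi$ is an even summand for small $s>0$, and it is not invariant. □

## 4. Extreme norms

We now allow summands which are not even. When $f$ is flat everywhere, the Curvature Dichotomy gives a linear term on each orbit, and the remaining issue is whether that term varies from one orbit to another.

**Lemma 4.1.** *Suppose that $f$ is convex, absolutely symmetric and flat at every nonzero point. Then any summand $G$ of $f\circ\sigma$ has the form*

$$G(X)=g(\sigma(X))+\langle A(\sigma(X)),X\rangle\qquad(X\ne0),$$

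*where $g\circ\sigma=\bar G$ and*

$$A(\gamma)=\frac{2mn}{|\gamma|^2}\int_K G(k\gamma)\,k\gamma\,dk.\tag{4.1}$$

*Furthermore, if $\eta=\langle A(\cdot),B\rangle$ for a matrix $B$ with $|B|=1/(2mn)$, then the function*

$$\gamma\mapsto|\mu|f(\gamma)+\eta(\gamma)\langle\mu,\gamma\rangle\tag{4.2}$$

*is convex for every $\mu\in\mathbb{R}^q$ (the second term being read as zero at the origin).*

**Proof.** Theorem 3.2 provides a matrix $A(\gamma)$ for each orbit. The group $K$ acts irreducibly on the complex space $\mathbb{C}^{m\times n}$, and one of its elements acts as multiplication by $i$. Schur orthogonality therefore gives, for any matrix $A$,

$$\int_K k\mu\,dk=0,\qquad\int_K\langle A,k\gamma\rangle\,k\mu\,dk=\frac{\langle\mu,\gamma\rangle}{2mn}\,A.\tag{4.3}$$

Hence

$$\langle\mu,\gamma\rangle A(\gamma)=2mn\int_K G(k\gamma)\,k\mu\,dk,$$

and the case $\mu=\gamma$ is (4.1). The function (4.2) equals

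$$|\mu|(f-g)(\gamma)+\int_K G(k\gamma)\big(|\mu|+2mn\langle B,k\mu\rangle\big)\,dk,$$

which is convex because the weight in the integral is nonnegative. □

We say that a norm is *extreme* in a given class of norms if, whenever it is the sum of two members of the class, both are multiples of it.

**Theorem 4.2. (Extreme Norms)** *For a symmetric gauge function $f$, the following are equivalent:*

(a) *$f$ is extreme among symmetric gauge functions on $\mathbb{R}^q$;*

(b) *$f\circ\sigma$ is extreme among all norms on $\mathbb{C}^{m\times n}$;*

(c) *every summand of $f\circ\sigma$ is the sum of a multiple of $f\circ\sigma$ and an affine function.*

Geometrically, (c) says that the dual unit ball is Minkowski indecomposable.

**Proof.** Clearly (c) implies (b), and (b) implies (a) by von Neumann's theorem. Assume (a). We use it in the following form: if $\psi$ is absolutely symmetric and positively homogeneous, and $f\pm t\psi$ are convex for some $t>0$, then $\psi$ is a multiple of $f$. Indeed, $f\pm t\psi/2$ are then symmetric gauge functions with sum $2f$.

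First, $f$ is flat at every nonzero point. Otherwise, since $q\geq 2$, Lemma 3.3 would supply such a function $\psi$ which vanishes at some nonzero vectors but not at all of them.

Let $G$ be a summand of $f\circ\sigma$, normalized so that $G(0)=0$. On each ray from the origin $G$ is both convex and concave, so it is positively homogeneous. Apply Lemma 4.1. Since $f\pm g$ are convex, $g$ is a multiple of $f$. It remains to show that each function $\eta$ is constant.

By (4.1), $\eta$ is absolutely symmetric, bounded, and constant along rays. Write

$$f(\gamma)=\max\{\langle\mu,\gamma\rangle\mid\mu\in M\},$$

where $M$ is the dual unit ball. Choose a constant $c$ that bounds both $|\eta|$ and the values $|\mu|$ for $\mu\in M$. Applying (4.2) to $\pm\mu$, and adding the convex function $(c-|\mu|)f+c\langle\mu,\cdot\rangle$, we find that

$$\gamma\mapsto cf(\gamma)+\big(c\pm\eta(\gamma)\big)\langle\mu,\gamma\rangle$$

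is convex for every $\mu\in M$. As $c\pm\eta\ge0$, the maximum of these functions over $M$ is $2cf\pm\eta f$, which is therefore convex. Hence $\eta f$ is a multiple of $f$, and $\eta$ is constant. □

The simplest gauge functions satisfying (a) are those of the Ky Fan norms. Indeed, a symmetric gauge function which is a summand of one of them is linear on the cone $\gamma_1\ge\dots\ge\gamma_q\ge0$, and so is a unique nonnegative combination of the Ky Fan gauge functions. These examples are far from typical, as we now show.

Let $\mathcal{N}$ be the set of symmetric gauge functions with $f(1,0,\dots,0)=1$. Under locally uniform convergence it is convex, compact and metrizable.

**Corollary 4.3. (Typical Norms)** *If $q\ge3$ then, for all $f$ in a dense $G_\delta$ subset of $\mathcal{N}$, the norm $f\circ\sigma$ is smooth, strictly convex, and extreme among all norms.*

**Proof.** The members of $\mathcal{N}$ satisfying (a) are its extreme points, and so form a $G_\delta$ set. To prove density we adapt the classical approximation of convex bodies by indecomposable polytopes.

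Let $P$ be a full-dimensional $\Lambda_q$-invariant polytope whose facets have centroids $c_i$. Let $P_t$ be the convex hull of $P$ and the points $(1+t)c_i$, which is again invariant. For small $t>0$, no facet of $P_t$ contains two of the new points, because their midpoint is interior to $P$. Also, no facet hyperplane of $P$ supports $P_t$. Hence every facet of $P_t$ is a pyramid.

A polytope is indecomposable if any two vertices are joined by a chain of indecomposable faces in which consecutive faces share an edge [13], [8, §15.1]. This criterion applies to each pyramid, using the triangles at its apex, and then to $P_t$, since $q\ge3$. The normalized support functions of the polytopes $P_t$ thus satisfy (a), and they are dense in $\mathcal{N}$.

The strictly convex norms also form a $G_\delta$ subset of $\mathcal{N}$. This subset is dense, since it contains $(1-t)f+t|\cdot|$ for $f\in\mathcal N$ and $0<t<1$. Duality is a homeomorphism of $\mathcal{N}$, so the same holds for the smooth norms. Now intersect the three sets, and apply Theorem 4.2 and [11, Example 3.3]. □

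A second way to control the linear term works without homogeneity or extremality.

**Theorem 4.4. (Vanishing Curvature)** *Suppose that $f$ is convex and absolutely symmetric, and that for almost every $\gamma$ there is a vector $v\notin\mathbb{R}\gamma$ with $f''(\gamma)(v,v)=0$. Then the summands of $f\circ\sigma$ are exactly the functions*

$$g\circ\sigma+\langle A,\cdot\rangle,$$

*where $g$ is an absolutely symmetric summand of $f$ and $A$ is a fixed matrix.*

**Proof.** These functions are summands by (1.1). Conversely, the hypothesis makes $f$ flat at every nonzero point, so Lemma 4.1 applies to any summand. By (4.2), each function $\eta$ is locally Lipschitz on $\mathbb{R}^q\setminus\{0\}$ and has a second-order expansion almost everywhere.

Take a point $\gamma\ne0$ at which both $f$ and $\eta$ have such expansions and a vector $v$ as in the hypothesis exists. Choose $\mu$ with $\langle\mu,\gamma\rangle=0$ and $\langle\mu,v\rangle=1$. The Hessian of $\eta\langle\mu,\cdot\rangle$ at $\gamma$ lies between $\pm|\mu|f''(\gamma)$, so it annihilates $v$. That is,

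$$\langle\nabla\eta(\gamma),v\rangle\,\mu+\nabla\eta(\gamma)=0.$$

Taking the inner product with $v$ gives $\langle\nabla\eta(\gamma),v\rangle=0$, whence $\nabla\eta(\gamma)=0$. This holds almost everywhere on the connected set $\mathbb{R}^q\setminus\{0\}$, so $\eta$ is constant. □

**Example 4.5.** Functions of the leading singular values.

The hypothesis holds for any convex function of $X$ that depends only on $\sigma_1(X),\dots,\sigma_r(X)$, where $r<q$: take for $v$ the coordinate vector corresponding to the smallest $|\gamma_i|$. In particular it holds for the norms $(\sigma_1^p+\dots+\sigma_r^p)^{1/p}$, for all $p\ge1$.

For a symmetric gauge function which is $C^2$ on an open set of full measure (any semialgebraic one, for example), the hypothesis of Theorem 4.4 is also necessary. If it fails then $f$ is curved somewhere, and Corollary 3.4 applies.

We turn finally to real matrices. If $m\ne n$ and $q\ge2$, then $\mathfrak{so}(m,n)$ is simple and the orbits of $K=SO(m)\times SO(n)$ are again the level sets of $\sigma$. Formula (4.3) holds with $mn$ in place of $2mn$, as one sees by integrating first over the larger rotation group. With this change all the proofs go through.

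For real $n\times n$ matrices, by contrast, consider the convex functions

$$G_\pm(X)=\max\{\langle Q,X\rangle\mid Q^TQ=I,\ \det Q=\pm1\}=\sum_{i<n}\sigma_i(X)\pm\mathrm{sgn}(\det X)\,\sigma_n(X).$$

Their sum is twice the Ky Fan $(n-1)$ norm, yet neither differs from a multiple of that norm by an affine function. Thus for real square matrices, (a) does not imply (c) in Theorem 4.2.

## References

[1] J. Arazy: On the geometry of the unit ball of unitary matrix spaces. Integral Equations and Operator Theory, 4:151–171, 1981.

[2] F. Ardila, F. Castillo, C. Eur and A. Postnikov: Coxeter submodular functions and deformations of Coxeter permutahedra. Advances in Mathematics, 365:107039, 2020.

[3] L. Biliotti, A. Ghigi and P. Heinzner: Invariant convex sets in polar representations. Israel Journal of Mathematics, 213:423–441, 2016.

[4] P. Ciatti and M.G. Cowling: On derivations of subalgebras of real semisimple Lie algebras. Annali di Matematica Pura ed Applicata, 197:233–259, 2018.

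[5] L.C. Evans and R.F. Gariepy: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton, 1992.

[6] E.V. Ferapontov: Isoparametric hypersurfaces in spheres, integrable nondiagonalizable systems of hydrodynamic type, and N-wave systems. Differential Geometry and its Applications, 5:335–369, 1995.

[7] A.M. Gleason: Measures on the closed subspaces of a Hilbert space. Journal of Mathematics and Mechanics, 6:885–893, 1957.

[8] B. Grünbaum: Convex Polytopes. Second edition. Springer, New York, 2003.

[9] S. Johansen: The extremal convex functions. Mathematica Scandinavica, 34:61–68, 1974.

[10] A.W. Knapp: Lie Groups Beyond an Introduction. Second edition. Birkhäuser, Boston, 2002.

[11] A.S. Lewis: The convex analysis of unitarily invariant matrix functions. Journal of Convex Analysis, 2:173–183, 1995.

[12] R. Sanyal and J. Saunderson: Spectral polyhedra. arXiv:2001.04361, 2020.

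[13] G.C. Shephard: Decomposable convex polyhedra. Mathematika, 10:89–95, 1963.

[14] J. von Neumann: Some matrix inequalities and metrization of matric-space. Tomsk University Review, 1:286–300, 1937.

[15] C.-L. Terng and G. Thorbergsson: Completely integrable curve flows on adjoint orbits. arXiv:math/0108154, 2001.
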